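# SHANNON ENTROPY, NOT HOLEVO INFORMATION: THE EXACT COST AND REACH OF MEMORYLESS QUANTUM DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum diffusion aims to build a distribution over quantum states from many small reverse steps. A recent proposal budgets the log-fidelity loss of these steps by the Holevo information that the forward process erases, but leaves open whether small losses are compatible with correct generation. We study reverse chains of arbitrary quantum instruments that keep no classical memory. We prove that, as step size and endpoint error vanish, the loss accumulated along the generated trajectory is at least half the *Shannon* entropy of the ensemble label, however close the target states are to one another. The bound is attained whenever one level of the system is unused. Without such a level, generation can be impossible at any cost. We classify the reachable finite pure ensembles and find that $m$ generic pure states in dimension $d$ are reachable exactly when $m\le d$. For a broad class of ensembles, reversing one depolarizing stage costs at least half of all the information erased up to that stage, rather than its own decrement. One bit of classical memory makes every finite ensemble reachable at zero cost.

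## 1 INTRODUCTION

Quantum diffusion models generate an ensemble $\mathcal E=\{p_x,\rho_x\}$ by passing a simple state through a sequence of learned operations. In the architectures of Zhang et al. (2024) and Kwun et al. (2025), each operation couples the system to fresh ancillas, measures them, and passes on only the conditional state. The appeal of the construction is that a difficult transformation might be assembled from steps that each change the state very little.

Anonymous (2026) proposed a quantitative version of this idea for depolarizing noise. If stage $t$ erases Holevo information $\Delta_t$, then some label-independent channel reverses it with log-fidelity loss at most $\Delta_t$. These budgets sum to at most the Holevo information $\chi$ of the ensemble. The same work shows that meeting the budgets does not imply correct generation. It also observes an empirical tradeoff between the two, without deciding whether the tradeoff is intrinsic. We therefore ask: which ensembles can be generated through small steps, and how much loss must those steps accumulate?

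The answer is not given by Holevo information. Let $\mathcal C$ be the least accumulated loss in the limit of small steps and vanishing endpoint error, and let $X$ be the ensemble label. Whenever the ensemble leaves one level unoccupied,

$$\mathcal C=\tfrac12 H(X). \tag{1}$$

The lower bound holds for every finite ensemble. The reason is that, without memory, the rest of the chain is one fixed instrument. If it outputs only target states, then it acts locally as a measurement of the eventual label. The forecast of that label can then move no faster than the quantum state, and it must travel from the prior to certainty.

The paper makes three contributions.

- **An exact cost law.** We prove an entropy lower bound whose error term depends on neither the dimension nor the number of steps, together with a matching construction.
- **A classification of reachable pure ensembles.** A finite pure ensemble is reachable if and only if it lies in the union of two complementary nonzero subspaces. For well-separated 2-designs we determine the order of the unavoidable error. One spare level, or one classical bit, restores universality.
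- **An intrinsic conflict between recovery and stagewise matching.** The cost of a denoising stage does not vanish with its information decrement. On fine grids, no instrument, small or not, can both meet the Holevo budget and reproduce the next forward distribution.

## 2 RELATED WORK

The closest work is Anonymous (2026), from which we take the instrument formulation, the log-fidelity score and the endpoint metric. Qian & Qian (2026) refine the information clock for forward trajectories with a classical record. Continuous-time reverse processes have been constructed with state-dependent control (Liu et al., 2025; Bompais et al., 2026). Known limitations concern specific dynamics: feedback strength under prescribed monitoring (Huang et al., 2026), Gaussian reverse semigroups (Fayad, 2026), and input sensitivity of random monitored circuits (Mo et al., 2026). Our bounds hold for all memoryless instrument sequences with small steps.

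Oreshkov & Brun (2005) proved that every measurement decomposes into weak ones when each step may depend on earlier outcomes. Florjanczyk & Brun (2014) studied restricted interactions under such feedback. We allow every interaction but remove the memory, which leaves only Markovian feedback (Wiseman & Milburn, 1993). Related questions concern the divisibility of channels (Wolf & Cirac, 2008), the memory needed to track an open system (Karasik & Wiseman, 2011), and Bures diffusion under monitoring (García-Pintos & del Campo, 2018).

Several of our tools are established. Monotonicity of fidelity with recorded outcomes is used for ensembles by Oreshkov & Calsamiglia (2009). Expressing information as a quadratic variation goes back to Duncan (1970), and our interpolation follows the pattern of Bakry & Émery (1985). Salmona et al. (2022) use Lipschitz constraints to obstruct classical multimodal generation. We also use the weak-measurement walk of Oreshkov & Brun (2005), pure-state transformations as in Chefles et al. (2004), and Hilbert's projective metric (Birkhoff, 1957; Reeb et al., 2011; Regula, 2022).

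## 3 ACCUMULATED LOSS AND SHANNON ENTROPY

States act on $\mathbb C^d$ with $d\ge2$, and logarithms are natural. Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, $\ell=-2\log F$, and $B=\sqrt{2-2F}$ for the Bures distance. With $d_{\rm tr}$ the trace distance, the inequalities of Fuchs & van de Graaf (1999) give

$$d_{\rm tr}^2\le B^2\le\min\{\ell,\,2d_{\rm tr}\}. \tag{2}$$

Let $W$ be the Wasserstein-1 distance with cost $d_{\rm tr}$. A finite ensemble has $m\ge2$ distinct states $\rho_x$ with probabilities $p_x>0$. Its depolarized states are $\rho_{x,\lambda}=\lambda\rho_x+(1-\lambda)\mathbb I/d$. Their law is $\mu_\lambda$ and their Holevo information is $\chi(\lambda)$.

A *chain* is a fixed sequence of $n\ge1$ finite-outcome instruments $\{\mathcal M_{j,b}\}_b$. Step $j$ draws $b$ with probability $\operatorname{Tr}\mathcal M_{j,b}(\sigma_{j-1})$ and passes on the normalized conditional state $\sigma_j$. Fresh ancillas, fresh randomness and feedback within a step are allowed. The instruments cannot depend on earlier outcomes. The chain is *$\eta$-gentle* if

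$$\Pr\big[\max_j B(\sigma_{j-1},\sigma_j)>\eta\big]\le\eta .$$

Its *accumulated loss* scores the states that it actually visits:

$$\mathcal L=\sum_{j=1}^n\mathbb E\,\ell(\sigma_{j-1},\sigma_j).$$

Define

$$\mathcal C(\mu)=\lim_{\eta\downarrow0}\ \inf\big\{\mathcal L:\ \sigma_0=\mathbb I/d,\ \text{the chain is }\eta\text{-gentle},\ W(\operatorname{Law}\sigma_n,\mu)\le\eta\big\}. \tag{3}$$

The number of steps is unrestricted. We call $\mu$ *reachable* if the set in (3) is nonempty for every $\eta>0$. Otherwise $\mathcal C(\mu)=\infty$.

**Theorem 1 (Entropy lower bound).** *Let $\mu$ be supported on $k$ closed sets at pairwise Bures distance at least $\theta\in(0,1]$, and let $Y$ index the set containing a sample of $\mu$. Every $\eta$-gentle chain with deterministic initial state and $W(\operatorname{Law}\sigma_n,\mu)\le\varepsilon$ satisfies*

$$\mathcal L\ge\frac12H(Y)-Ck\left(\frac{\eta+\sqrt\varepsilon}{\theta^3}\right)^{1/4}, \tag{4}$$

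*where $C$ is an absolute constant.*

The separation $\theta$ affects only the accuracy at which the bound becomes effective. The leading term is optimal.

**Theorem 2 (Exact generation cost).** *For every finite ensemble and $0<\lambda\le1$, $\mathcal C(\mu_\lambda)\ge\frac12H(X)$. Equality holds if $\sum_xp_x\rho_x$ is singular, or if the $\rho_x$ are pure with linearly independent state vectors.*

Thus two equiprobable pure states cost $\frac12\log2$ at every nonzero angle, although their Holevo information vanishes with the angle. In the equality cases the cost is also constant along the whole depolarizing path for $\lambda>0$. Any finite ensemble becomes such a case after embedding in $\mathbb C^{d+1}$. The proofs are in Appendices A.1 and A.2.

## 4 REACHABLE ENSEMBLES AND CLASSICAL MEMORY

We next consider ensembles that occupy every level. Call a pure ensemble *decomposable* if its vectors lie in $V_1\cup V_2$ for some decomposition $\mathbb C^d=V_1\oplus V_2$ into nonzero subspaces, not necessarily orthogonal.

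**Theorem 3 (Reachability).**

*(i) A finite pure ensemble is reachable if and only if it is decomposable. Its cost is then finite.*

*(ii) An ensemble of $m>d^2$ density operators, any $d^2$ of which are linearly independent, is unreachable.*

*(iii) Let $\{p_x,\psi_x\}$ be a 2-design whose states are more than $10a$ apart in trace distance. For every chain with deterministic initial state and every coupling of its output with $X\sim p$,*

$$\mathbb E\big[1-\langle\psi_X|\sigma_n|\psi_X\rangle\big]+\Pr\big[\max_jd_{\rm tr}(\sigma_{j-1},\sigma_j)>a\big]\ge\frac{a^4}{336(d+1)} . \tag{5}$$

*Conversely, every finite pure ensemble is within expected infidelity $1/d$ of a reachable one.*

In particular, $m$ pure states in general position cost $\frac12H(X)$ if $m\le d$ and are unreachable if $m>d$. No ensemble of three pure qubit states is reachable. By definition, an unreachable ensemble has a whole $W$-neighborhood of unreachable laws. Stabilizer states form a 2-design with separation $1/\sqrt2$, so their best attainable infidelity is $\Theta(1/d)$.

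Both the cost and the obstruction come from the absence of memory.

**Proposition 4 (One bit suffices).** *If the instruments may read and update one classical bit, which is not included in the loss, then every finite ensemble is reachable with zero cost.*

The proofs are in Appendices A.2 and A.3.

## 5 REVERSING THE DEPOLARIZING PATH

Stagewise training asks a model to reproduce every intermediate law. For $0\le\lambda<\lambda'\le1$, define $\mathcal C(\lambda\to\lambda')$ as in (3), with target $\mu_{\lambda'}$ and a random initial state whose law is within $W$-distance $\eta$ of $\mu_\lambda$.

**Theorem 5 (Cost of one denoising stage).** *For every finite ensemble, $\mathcal C(\lambda\to\lambda')\ge\frac12(1-\lambda)\min_xp_x$. Moreover,*

$$\mathcal C(\lambda\to\lambda')\ge\tfrac12\big(H(X)-\chi(\lambda)\big) \tag{6}$$

*in each of the following cases:*

*(a) the states are pure and all pairs have the same fidelity;*

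*(b) the density operators span a space of dimension $s$, any $s$ of them are linearly independent, and $m>(s+1)^2/4$.*

*Equality holds in (6) for a uniformly weighted orthonormal basis.*

Neither bound depends on $\lambda'$. On a grid $1=\lambda_0>\dots>\lambda_T=0$ with $\Delta_t=\chi(\lambda_{t-1})-\chi(\lambda_t)$, stage $t$ of the orthonormal ensemble costs exactly $\frac12(\Delta_1+\dots+\Delta_t)$. On the equal-information grid these costs sum to $\frac{T+1}4\log d$, while the budgets sum to $\log d$. Refining the schedule therefore increases the total cost.

A conflict remains if we drop gentleness and use precisely the loss of Anonymous (2026). For an instrument $K$ with conditional output $\widehat\rho$ on input $\rho_{X,\lambda}$, that loss is

$$L_\gamma=\mathbb E\big[-2\log\max\{\gamma,F(\rho_{X,\lambda'},\widehat\rho)\}\big],\qquad 0<\gamma<1 .$$

Write $K\mu_\lambda$ for the law of $\widehat\rho$.

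**Theorem 6 (Recovery budgets exclude stagewise matching).** *For every finite ensemble and every $\gamma$ there is $c>0$ such that, for all $\frac14\le\lambda<\lambda'\le\frac34$ and every instrument $K$,*

$$L_\gamma+\frac{W(K\mu_\lambda,\mu_{\lambda'})}{\lambda'-\lambda}\ge c . \tag{7}$$

*Hence, along grids with vanishing mesh, models with $L_{\gamma,t}\le\Delta_t$ for all $t$ satisfy $\liminf\sum_tW(K_t\mu_{\lambda_t},\mu_{\lambda_{t-1}})\ge c/2$.*

Without the budgets, independent resampling makes this sum zero. The incompatibility is therefore independent of circuit depth and optimization. Both theorems are proved in Appendix A.4.

## 6 BENCHMARK ENSEMBLES

Table 1 evaluates the results on the ensembles of Anonymous (2026). The TFIM ground states have even parity, so their average is singular. Their total budget is twelve times the reported decrement $0.02035$.

Table 1: **Holevo budgets and generation costs, in nats.** Costs are the limits (3), not measurements of trained models.

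| Ensemble | Total Holevo budget | Cost $\mathcal C$ |
|---|---|---|
| 100 four-qubit TFIM ground states | $0.244$ | $\frac12\log100\approx2.30$ |
| 200-state mixed ring | $\le0.694$ | $\ge2.64$ |
| Two-qubit SIC at $\lambda=2/3$ | $0.549$ | $\ge1.38$ |
| The underlying pure SIC | $1.386$ | unreachable |

The ring almost surely satisfies Theorem 5(b) with $s=3$. Each of its eight stages costs at least $2.30$, against an equal-information budget below $0.087$.

## 7 DISCUSSION AND CONCLUSION

Holevo information measures what one copy of a state reveals about its label. Generation requires the label to be decided completely. A memoryless chain can record this decision only in its quantum state, and recording it gradually costs half its Shannon entropy. A noise schedule cannot lower that cost, and matching additional stages can raise it. The design choices that change the answer are architectural: a spare level, a classical memory, or permission to jump.

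## AI USE STATEMENT

This paper was produced by a language model. Its proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All results are proved in the appendix. No experiments were run.

## REFERENCES

Anonymous. Information-calibrated quantum diffusion: Linking forward information loss to reverse recoverability. Submitted to ICLR 2027, 2026.

D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.

M. Bompais, M. Guţă, and J. P. Garrahan. Generating quantum ensembles via reverse-time quantum diffusions. arXiv:2606.03848, 2026.

A. Chefles, R. Jozsa, and A. Winter. On the existence of physical transformations between sets of quantum states. *Int. J. Quantum Inf.*, 2, 2004.

T. E. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 19, 1970.

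A. Fayad. Score reversal is not free for quantum diffusion models. arXiv:2603.06488, 2026.

J. Florjanczyk and T. A. Brun. Continuous decomposition of quantum measurements via qubit probe feedback. arXiv:1406.4956, 2014.

C. A. Fuchs and J. van de Graaf. Cryptographic distinguishability measures for quantum-mechanical states. *IEEE Trans. Inf. Theory*, 45, 1999.

L. P. García-Pintos and A. del Campo. Quantum speed limits under continuous quantum measurements. arXiv:1804.01600, 2018.

A. S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. *Probl. Inf. Transm.*, 9, 1973.

H. Huang, Q. Zhao, and X. Li. Distinct feedback-strength requirements for quantum-state ensemble preparation under channel-equivalent monitoring. arXiv:2609.31221, 2026.

R. I. Karasik and H. M. Wiseman. How many bits does it take to track an open quantum system? *Phys. Rev. Lett.*, 106:020406, 2011.

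G. Kwun, B. Zhang, and Q. Zhuang. Mixed-state quantum denoising diffusion probabilistic model. *Phys. Rev. A*, 111:032610, 2025.

X. Liu, J. Zhuang, W. Hou, and Y.-Z. You. Measurement-based quantum diffusion models. arXiv:2508.08799, 2025.

R. Mo, B. Zhang, and Q. Zhuang. Measurement-induced overconcentration in quantum generative models. arXiv:2607.10055, 2026.

O. Oreshkov and T. A. Brun. Weak measurements are universal. *Phys. Rev. Lett.*, 95:110409, 2005.

O. Oreshkov and J. Calsamiglia. Distinguishability measures between ensembles of quantum states. *Phys. Rev. A*, 79:032336, 2009.

Q. Qian and Y. Qian. Channel-constrained information scheduling for quantum diffusion. arXiv:2609.26273, 2026.

D. Reeb, M. J. Kastoryano, and M. M. Wolf. Hilbert's projective metric in quantum information theory. *J. Math. Phys.*, 52:082201, 2011.

B. Regula. Probabilistic transformations of quantum resources. *Phys. Rev. Lett.*, 128:110505, 2022.

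A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

H. M. Wiseman and G. J. Milburn. Quantum theory of optical feedback via homodyne detection. *Phys. Rev. Lett.*, 70:548, 1993.

M. M. Wolf and J. I. Cirac. Dividing quantum channels. *Commun. Math. Phys.*, 279, 2008.

B. Zhang, P. Xu, X. Chen, and Q. Zhuang. Generative quantum machine learning via denoising diffusion probabilistic models. *Phys. Rev. Lett.*, 132:100602, 2024.

## A PROOFS OF MAIN RESULTS

We prove the entropy bound first, followed by the constructions, the reachability obstruction and the stage bounds. Throughout, $\mathcal F_j$ is generated by $\sigma_0$ and the first $j$ outcomes, and $h_2$ is the binary entropy. Steps $j+1,\dots,n$ compose into one instrument, the *tail at $j$*. Because the chain has no memory, the tail does not depend on the past.

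### A.1 The entropy lower bound

In this subsection $C$ denotes absolute constants.

#### A.1.1 A soft classifier

Let $S_1,\dots,S_k$ be the sets in Theorem 1. For a state $\alpha$, put

$$f_y(\alpha)=\min\{1,\,2B(\alpha,S_y)/\theta\},\qquad f=\min_yf_y,\qquad q_y=1-f_y^2,\qquad q_0=f^2 .$$

At most one $f_y(\alpha)$ is below one, so $q=(q_0,\dots,q_k)$ is a probability vector.

Fix states $\alpha,\beta$ and set $b=2B(\alpha,\beta)/\theta$. Each $f_y$, and also $f$, changes by at most $b$ between them. If $q_y$ changes for some $y\ge1$, then $f_y=f<1$ at one of the two states. This happens for at most two indices, and it gives $f_y(\alpha)+f_y(\beta)\le2f(\alpha)+3b$. Counting $q_0$, at most three coordinates change, each by at most $b(2f(\alpha)+3b)$. Hence

$$\|q(\alpha)-q(\beta)\|_1\le36\,\frac{B(\alpha,\beta)}\theta\Big(\sqrt{q_0(\alpha)}+\frac{B(\alpha,\beta)}\theta\Big). \tag{8}$$

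#### A.1.2 An accurate tail acts locally as a measurement

**Lemma 7.** *For an instrument, let $h(\rho)$ be the expectation of $q$ at the conditional output on input $\rho$. For states $\rho,\sigma$ with $B=B(\rho,\sigma)$, one can write $h(\rho)-h(\sigma)=v+w$ with*

$$\sum_{y=0}^k\frac{v_y^2}{h_y(\rho)+h_y(\sigma)}\le2B^2,\qquad\|w\|_1\le72\,\frac B\theta\Big(\sqrt{h_0(\rho)}+\frac B\theta\Big),$$

*where $v_y=0$ whenever its denominator vanishes.*

*Proof.* Let $a_u^2,b_u^2$ be the probabilities of outcome $u$ on the two inputs, with $a_u,b_u\ge0$. Let $\rho_u,\sigma_u$ be the outputs, chosen arbitrarily at probability zero, and put $B_u=B(\rho_u,\sigma_u)$. Monotonicity of fidelity under the channel that records $u$ gives $F(\rho,\sigma)\le\sum_ua_ub_uF(\rho_u,\sigma_u)$. Equivalently,

$$\sum_u(a_u-b_u)^2+\sum_ua_ub_uB_u^2\le B^2. \tag{9}$$

Define

$$v=\sum_u(a_u-b_u)\big(a_uq(\rho_u)+b_uq(\sigma_u)\big),\qquad w=\sum_ua_ub_u\big(q(\rho_u)-q(\sigma_u)\big).$$

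Their sum is $h(\rho)-h(\sigma)$. By Cauchy–Schwarz,

$$v_y^2\le\big(h_y(\rho)+h_y(\sigma)\big)\sum_u(a_u-b_u)^2\big(q_y(\rho_u)+q_y(\sigma_u)\big).$$

Dividing, summing over $y$ and using (9) proves the first bound. By (8), (9) and Cauchy–Schwarz,

$$\|w\|_1\le\frac{36B}\theta\Big(\sum_ua_ub_uq_0(\rho_u)\Big)^{1/2}+\frac{36B^2}{\theta^2}.$$

Since $ab\le\frac32a^2+\frac12(a-b)^2$, the inner sum is at most $\frac32h_0(\rho)+\frac12B^2$. The second bound follows from $\theta\le1$. □

#### A.1.3 Proof of Theorem 1

Set $\omega=(\eta+\sqrt\varepsilon)/\theta^3$ and $\delta=\omega^{1/3}$. Since $H(Y)\le k$, we may assume that $\omega$ is below a small absolute constant. For later use, we allow $\sigma_0$ to be random until the last paragraph.

**The forecast martingale.** Let $h^{(j)}$ be the map of Lemma 7 for the tail at $j$, and put

$$Z_j=h^{(j)}(\sigma_j)=\mathbb E[q(\sigma_n)\mid\mathcal F_j],\qquad Z_j'=h^{(j)}(\sigma_{j-1}).$$

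Then $Z_j$ is a martingale and $Z_j'$ is $\mathcal F_{j-1}$-measurable. Couple $\sigma_n$ optimally with a sample of $\mu$, whose class is $Y$. By (2),

$$\mathbb E\,q_0(\sigma_n)\le\mathbb E[1-q_Y(\sigma_n)]\le8\varepsilon/\theta^2\le8\omega^2\theta^4. \tag{10}$$

Let $\tau$ be the first $j\ge1$ with $B(\sigma_{j-1},\sigma_j)>\eta$ or $Z_{j,0}>\omega\theta^2$. Gentleness, (10) and Doob's maximal inequality give $\Pr[\tau\le n]\le9\omega$.

**One step.** Let $\varphi(z)=\sum_{y=0}^k(z_y+\delta)\log(z_y+\delta)$, and let

$$D(z,z')=\varphi(z)-\varphi(z')-\langle\nabla\varphi(z'),z-z'\rangle .$$

For probability vectors, Taylor's theorem gives

$$0\le D(z,z')\le\sum_y\frac{(z_y-z_y')^2}{z_y+z_y'-|z_y-z_y'|+2\delta}\le\frac1\delta. \tag{11}$$

Suppose $j<\tau$, and write $B=B(\sigma_{j-1},\sigma_j)\le\omega\theta^3$. Lemma 7 with $\rho=\sigma_j$ gives $Z_j-Z_j'=v+w$, where $|v_y|\le2B$ and $\|w\|_1\le144B\sqrt\omega$. Each coordinate of $Z_j-Z_j'$ therefore has size at most $146\omega\le\delta$. The denominators in (11) are then at least $Z_{j,y}+Z'_{j,y}+\delta$. The triangle inequality in the weighted Euclidean norm yields

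$$D(Z_j,Z_j')\le\big(\sqrt2B+\|w\|_1/\sqrt\delta\big)^2\le(2+C\delta)\,\ell(\sigma_{j-1},\sigma_j). \tag{12}$$

**Summation.** The martingale property gives

$$\mathbb E[D(Z_j,Z_j')\mid\mathcal F_{j-1}]=\mathbb E[\varphi(Z_j)-\varphi(Z_{j-1})\mid\mathcal F_{j-1}]+D(Z_{j-1},Z_j').$$

Drop the last term, multiply by the indicator of $\{\tau\ge j\}\in\mathcal F_{j-1}$, and sum. Using (12) for $j<\tau$ and (11) for $j=\tau$,

$$\mathbb E\varphi(Z_{\tau\wedge n})-\mathbb E\varphi(Z_0)\le(2+C\delta)\mathcal L+9\omega/\delta.$$

On probability vectors, $|\varphi+H|\le Ck\delta\log(1/\delta)$. Also $H(Z_n)=h_2(q_0(\sigma_n))$, so

$$\mathbb EH(Z_{\tau\wedge n})\le h_2(8\omega^2)+9\omega\log(k+1).$$

Combining these estimates with $H(Z_0)\le\log(k+1)$ and $\delta\log(1/\delta)\le C\omega^{1/4}$ gives

$$\mathcal L\ge\tfrac12\,\mathbb EH(Z_0)-Ck\omega^{1/4}. \tag{13}$$

If $\sigma_0$ is deterministic, then $Z_0=\mathbb Eq(\sigma_n)$. By (10), this vector is within $16\omega^2\le\delta$ of the law of $Y$ in $\ell^1$. Hence $H(Z_0)\ge H(Y)-Ck\delta\log(1/\delta)$, which proves (4). □

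### A.2 Constructions

We combine two primitives. Both preserve the class of finitely supported laws on full-rank states.

#### A.2.1 Drifts are free

A *drift* is a $C^1$ family of channels $\Lambda_{s,s'}$, with $s\le s'$ in a compact interval, that are invertible as linear maps and satisfy $\Lambda_{s',s''}\Lambda_{s,s'}=\Lambda_{s,s''}$. It carries a full-rank state along a $C^1$ path of full-rank states. On a compact set of full-rank states, $\ell=O(d_{\rm tr}^2)$. For a fixed input law in our class, cutting a drift into $N$ equal pieces therefore gives steps of size $O(1/N)$ and total loss $O(1/N)$.

Hamiltonian evolution is a drift. So is *relaxation* toward a state $\beta$, given by $\rho\mapsto e^{-s}\rho+(1-e^{-s})\operatorname{Tr}(\rho)\beta$, which includes depolarization. For a projector $P$ and a state $\alpha$ supported in $P^\perp$, another example is the *pump* semigroup

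$$\rho\mapsto A\rho A+(1-e^{-s})\operatorname{Tr}(P\rho)\,\alpha,\qquad A=e^{-s/2}P+P^\perp .$$

#### A.2.2 Measurement costs half the outcome entropy

For small $\kappa>0$, repeat the instrument with Kraus operators

$$\sqrt{(1\pm\kappa)/2}\,P+\sqrt{(1\mp\kappa)/2}\,P^\perp .$$

On a block-diagonal state $r\alpha\oplus(1-r)\beta$, it changes only $r$. The weight $r$ is a bounded martingale whose increments have size at least $\kappa r(1-r)$, so it converges to $0$ or $1$. The output law thus converges to $r\delta_\alpha+(1-r)\delta_\beta$.

One step multiplies the block weights $(r_1,r_2)=(r,1-r)$ by factors $1+\xi_i$, with $\xi_i=O(\kappa)$ and $\sum_ir_i\xi_i=0$. Its loss is $(\frac14+O(\kappa))\sum_ir_i\xi_i^2$. The relative entropy of the new weights with respect to the old is $(\frac12+O(\kappa))\sum_ir_i\xi_i^2$, and its mean is the expected decrease of $h_2(r)$. Any number of repetitions therefore has step size $O(\kappa)$ and total loss at most $(\frac12+O(\kappa))h_2(r)$.

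Below we describe the ideal limits of finitely many phases. All states are block diagonal up to the last measurement. Each ideal output law and each cost $\frac12\mathbb Eh_2(\operatorname{Tr}P\sigma)$ depends weakly continuously on the input law. Approximating the phases in order therefore approximates their composition and total cost, with arbitrarily small steps.

#### A.2.3 Dispensing

Suppose the current state is supported in $P$. Let $\alpha_1,\dots,\alpha_k$ be states supported in $P^\perp$, and let $(u_0,\dots,u_k)$ be a probability vector with $u_i>0$ for $i\ge1$. For $i=1,\dots,k$, pump the fraction

$$r_i=u_i/(1-u_1-\dots-u_{i-1})$$

from $P$ into $\alpha_i$, and then measure $P$. The value $r_i=1$ is obtained as a limit.

States already in $P^\perp$ are unaffected by later rounds. The procedure thus outputs $\alpha_i$ with probability $u_i$ and leaves the input unchanged with probability $u_0$. By the chain rule, its cost is

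$$\tfrac12\sum_i(1-u_1-\dots-u_{i-1})h_2(r_i)=\tfrac12H(u_0,\dots,u_k). \tag{14}$$

If the average target state is singular, let $P$ project onto its kernel. Relaxing into $P$ and dispensing the ensemble with $u_0=0$ generates it at cost $\frac12H(X)$.

#### A.2.4 Decomposable ensembles

If $V_1$ or $V_2$ contains no target vector, the average is singular and we are done. Otherwise choose an orthogonal decomposition $\mathbb C^d=U_1\oplus U_2$ and an invertible $A$ mapping each $U_i$ isometrically onto $V_i$. We first generate the unit vectors $A^{-1}\psi_x\in U_1\cup U_2$, in three phases.

1. Relax into $U_1$.
2. Dispense the targets in $U_2$ with their conditional probabilities and $u_0=0$.
3. From $U_2$, dispense the targets in $U_1$ with their probabilities $p_x$.

The resulting law is correct and the cost is finite. If $U_2$ contains only one target, replace the first two phases by relaxation to that target. The cost is then $\frac12H(X)$ by (14).

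It remains to tilt the subspaces. The operator $G=A^\dagger A-\mathbb I$ is block off-diagonal. Let $A_s=(\mathbb I+sG)^{1/2}$, and let $R$ equal $+1$ on $U_1$ and $-1$ on $U_2$. For $0<s\le s'\le1$, take the Kraus operators

$$\sqrt{\tfrac{1+s/s'}2}\,A_{s'}A_s^{-1},\qquad\sqrt{\tfrac{1-s/s'}2}\,A_{s'}RA_s^{-1}.$$

They define a channel because $RGR=-G$. This channel conjugates by $A_s^{-1}$, multiplies off-diagonal blocks by $s/s'$, and conjugates by $A_{s'}$. The family is therefore a drift on every interval $[s_0,1]$ with $s_0>0$.

For $w\in U_1\cup U_2$, the drift maps the pure state $A_{s_0}w$ to $A_1w$. As $s_0\to0$ we have $A_{s_0}\to\mathbb I$, so by contractivity the image of $w$ tends to $A_1w$. A Hamiltonian drift then applies the unitary $AA_1^{-1}$. This proves sufficiency in Theorem 3(i). □

#### A.2.5 Proofs of Theorem 2 and Proposition 4

For $\lambda>0$ the states $\rho_{x,\lambda}$ are distinct, so Theorem 1 with singleton sets gives the lower bound. At $\lambda=1$, the singular case is covered by A.2.3. Linearly independent vectors admit a decomposition with exactly one target in $V_2$, so they are covered by A.2.4. A final depolarizing drift reaches $\mu_\lambda$ at no further cost. This proves Theorem 2.

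For Proposition 4, let the bit record whether the chain has halted. For $x=1,\dots,m$, a running chain relaxes to $\rho_x$ and then halts with probability $p_x/\sum_{y\ge x}p_y$. A halted chain applies the identity. Only drifts move the state, so the cost is zero. □

### A.3 Unreachable ensembles

#### A.3.1 A compact space of instruments

The completely positive maps $N$ with $\operatorname{Tr}N(\mathbb I/d)=1$ form a compact set. Let $\mathfrak I$ consist of the probability measures $\pi$ on this set whose mean $\Phi_\pi=\int N\,d\pi$ is trace preserving. It is weakly compact. A finite instrument corresponds to $\sum_bw_b\delta_{\mathcal M_b/w_b}$, where $w_b=\operatorname{Tr}\mathcal M_b(\mathbb I/d)$.

On input $\rho$, the instrument $\pi$ draws $N$ with weight $\operatorname{Tr}N(\rho)\,\pi(dN)$ and outputs $O_\pi(\rho)=N(\rho)/\operatorname{Tr}N(\rho)$. Expectations of continuous functions of the output are jointly continuous in $(\pi,\rho)$, since the weighted integrand extends continuously by zero.

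Let $c$ be a continuous cost with $d_{\rm tr}(\sigma,\rho_x)^2\le c(\sigma,\rho_x)\le1$. Define the continuous functions

$$v(\pi)=\max_\rho\mathbb E\,d_{\rm tr}\big(O_\pi(\rho),\Phi_\pi(\rho)\big),\qquad g(\pi)=\sum_xp_x\min_\rho\mathbb E\,c\big(O_\pi(\rho),\rho_x\big).$$

Thus $v$ is small when the output is nearly deterministic on every input, and $g$ is small when every target can be produced reliably from some input.

#### A.3.2 The label is decided before the tail becomes deterministic

**Lemma 8.** *Suppose the targets are more than $10a$ apart in trace distance, and let $\Gamma=\inf\{g(\pi):v(\pi)\ge a/2\}$. For a chain with deterministic initial state, coupled with $X\sim p$, put $\varepsilon=\mathbb E\,c(\sigma_n,\rho_X)$ and $\zeta=\Pr[J]$, where $J=\{\max_jd_{\rm tr}(\sigma_{j-1},\sigma_j)>a\}$. Then*

$$7(\varepsilon+\zeta)/a^2\ge\min\{\Gamma,\ 1-\max_xp_x\}.$$

*Proof.* Let $\pi_j$ be the tail at $j$, and put $M_j=\Phi_{\pi_j}(\sigma_j)=\mathbb E[\sigma_n\mid\mathcal F_j]$. Let $s$ be the largest index with $v(\pi_s)\ge a/2$, or $s=0$ if there is none. The tail at $n$ is the identity, so $s<n$. We exclude three events.

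First, by Doob's inequality, $\Pr[J\mid\mathcal F_j]\le a$ for all $j$ outside an event of probability at most $\zeta/a$. In that case $J$ does not occur, and contractivity gives

$$d_{\rm tr}(M_j,M_{j-1})\le d_{\rm tr}(\sigma_j,\sigma_{j-1})+\mathbb E[d_{\rm tr}(\sigma_j,\sigma_{j-1})\mid\mathcal F_{j-1}]\le3a .$$

Second, $d_{\rm tr}(\sigma_n,\rho_X)\le a$ outside an event of probability at most $\varepsilon/a^2$.

Third, consider the first $j>s$, if any, at which $M_j$ is farther than $2a$ from every target. Since $v(\pi_j)<a/2$, the endpoint is within $a$ of $M_j$ with conditional probability at least $\frac12$. It is then farther than $a$ from every target. Such a $j$ therefore exists with probability at most $2\varepsilon/a^2$.

Outside these events, the targets nearest to $M_j$ and $M_{j+1}$ are within $7a$ of each other for $s<j<n$, and so coincide. At $j=n$ the nearest target is $\rho_X$. Hence $d_{\rm tr}(M_s,\rho_X)\le5a$. The label $\widehat X$ of the target nearest to $M_s$ is $\mathcal F_s$-measurable and satisfies

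$$\Pr[\widehat X\ne X]\le e:=\zeta/a+3\varepsilon/a^2 .$$

If $s=0$, then $\widehat X$ is constant and $e\ge1-\max_xp_x$. Otherwise $v(\pi_s)\ge a/2$. With $g_x=\min_\rho\mathbb E\,c(O_{\pi_s}(\rho),\rho_x)\in[0,1]$, conditioning on $\mathcal F_s$ gives

$$\Gamma\le\mathbb Eg_X\le\mathbb Eg_{\widehat X}+e\le\mathbb E\,c(\sigma_n,\rho_{\widehat X})+e\le\varepsilon+2e .$$

Both cases imply the claim. □

#### A.3.3 Proof of necessity in Theorem 3(i), and of (ii)

Take $c=d_{\rm tr}$. We show that $g(\pi)=0$ implies $v(\pi)=0$. Compactness then gives $\Gamma>0$, and Lemma 8 with (2) excludes reachability.

If $g(\pi)=0$, there are states $\alpha_x$ such that $N(\alpha_x)$ is a multiple of $\rho_x$ for almost every $N$. In particular $\Phi_\pi(\alpha_x)=\rho_x$. It suffices to show that almost every $N$ is a multiple of $\Phi_\pi$.

For (i), suppose the vectors $\psi_x$ are not decomposable. Then they span $\mathbb C^d$. Any operator having all of them as eigenvectors is scalar, since otherwise its eigenspaces would give a decomposition. Choose a unit vector $\phi_x$ in the support of $\alpha_x$. The Kraus operators $A_i$ of $\Phi_\pi$ map $\phi_x$ to multiples of $\psi_x$, not all zero. A generic linear combination $A$ of them maps every $\phi_x$ to a nonzero multiple of $\psi_x$, and is therefore invertible. Each $A_iA^{-1}$ has all $\psi_x$ as eigenvectors, so it is scalar. Thus $\Phi_\pi$ has a rank-one Choi matrix, which forces $N\propto\Phi_\pi$ almost everywhere.

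For (ii), the $\rho_x$ span the Hermitian matrices, so $\Phi_\pi$ is invertible. The map $N\Phi_\pi^{-1}$ has $d^2+1$ eigenvectors in general position in a space of dimension $d^2$. It is therefore scalar. □

#### A.3.4 Proof of Theorem 3(iii)

Take $c(\sigma,\rho_x)=1-\operatorname{Tr}\sigma\rho_x$, where $\rho_x=|\psi_x\rangle\langle\psi_x|$. Fix $\pi$ and write $\Phi=\Phi_\pi$. Then $g=g(\pi)=1-\sum_xp_x\|\Phi^\dagger(\rho_x)\|_\infty$.

Choose Kraus operators with $\operatorname{Tr}A_i^\dagger A_j=d\,w_i\delta_{ij}$, where $\sum_iw_i=1$ and $w_1$ is largest. The 2-design identity $\sum_xp_x\rho_x^{\otimes2}=(\mathbb I+\mathrm{SWAP})/(d(d+1))$ gives

$$(1-g)^2\le\sum_xp_x\operatorname{Tr}\big[\Phi^\dagger(\rho_x)^2\big]=\frac{1+d\sum_iw_i^2}{d+1}\le1-\frac{d(1-w_1)}{d+1}.$$

Hence $E=\mathbb I-A_1^\dagger A_1\ge0$ satisfies $\|E\|_\infty\le\operatorname{Tr}E=d(1-w_1)\le2(d+1)g$.

Write $A_1=V\sqrt{\mathbb I-E}$ with $V$ unitary, so that $\|A_1-V\|_\infty\le\|E\|_\infty$. The remaining Kraus operators form a map of diamond norm $\|E\|_\infty$. Therefore

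$$\delta:=\tfrac12\|\Phi-V(\cdot)V^\dagger\|_\diamond\le\tfrac32\|E\|_\infty\le3(d+1)g .$$

Apply $\pi$ to part of a purification $\Psi$ of $\rho$. The expected infidelity of the joint output with the pure state $V\Psi$ is linear in that output, so it is at most $\delta$. By the Fuchs–van de Graaf and Jensen inequalities, $\mathbb E\,d_{\rm tr}(O_\pi(\rho),V\rho V^\dagger)\le\sqrt\delta$. By convexity $\Phi(\rho)$ is also within $\sqrt\delta$ of $V\rho V^\dagger$, so $v(\pi)\le2\sqrt\delta$. It follows that $\Gamma\ge a^2/(48(d+1))$. A 2-design has $p_x\le1/d$, so Lemma 8 gives (5).

For the converse, choose an eigenvector $\phi$ of the average state with eigenvalue at most $1/d$. Replace each $\psi_x$ by a closest unit vector in $\phi^\perp$. The expected infidelity is $\sum_xp_x|\langle\phi|\psi_x\rangle|^2\le1/d$, and the new ensemble is reachable by A.2.3. □

### A.4 Denoising stages

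#### A.4.1 An overlap that no outcome can decrease

For nonzero positive operators, put $\kappa(\rho,\sigma)=\max\{c:\rho\ge c\sigma\}$ and $\beta(\rho,\sigma)=\kappa(\rho,\sigma)\kappa(\sigma,\rho)$. Then $-\log\beta$ is Hilbert's projective metric. Directly from the definition, $\beta$ is invariant under rescaling either argument and cannot decrease under a positive map.

Write $\beta_\lambda(x,y)=\beta(\rho_{x,\lambda},\rho_{y,\lambda})$ and $D_0=\min_{x\ne y}d_{\rm tr}(\rho_x,\rho_y)$. For $x\ne y$, let $\kappa'=\kappa(\rho_{x,\lambda'},\rho_{y,\lambda'})$. Then $1-\kappa'\ge d_{\rm tr}(\rho_{x,\lambda'},\rho_{y,\lambda'})\ge\lambda'D_0$, so

$$\rho_{x,\lambda}-\kappa'\rho_{y,\lambda}\ge(1-\lambda/\lambda')(1-\kappa')\,\mathbb I/d\ge z\,\rho_{y,\lambda},\qquad z:=(\lambda'-\lambda)D_0/d .$$

Both factors of $\beta$ are at most one and gain at least $z$. Hence

$$\beta_\lambda(x,y)>\beta_{\lambda'}(x,y),\qquad\beta_\lambda(x,y)\ge(1+z)^2\beta_{\lambda'}(x,y). \tag{15}$$

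We also use the fact that every normalized map $N$ satisfies

$$\operatorname{Tr}N(\rho_{x,\lambda})\ge1-\lambda\quad\text{for all }x. \tag{16}$$

#### A.4.2 Proof of Theorem 5

Assume the cost is finite, and take admissible chains with $\eta\to0$ whose losses converge to it. Along a subsequence, their composite instruments converge to some $\pi\in\mathfrak I$. By joint continuity, $\pi$ maps $\mu_\lambda$ exactly to $\mu_{\lambda'}$. Let $Y\sim p$ be its output label on input $\rho_{X,\lambda}$. Apply (13) with the singleton sets $\{\rho_{y,\lambda'}\}$. Joint continuity gives $\mathbb EH(Z_0)\to H(Y|X)$. Since $X$ and $Y$ have the same law,

$$\mathcal C(\lambda\to\lambda')\ge\tfrac12H(Y|X)=\tfrac12H(X|Y). \tag{17}$$

By (16), almost every $N$ sends each $\rho_{x,\lambda}$ to a positive multiple of some $\rho_{f_N(x),\lambda'}$. Let $x\ne y$ maximize $\beta_{\lambda'}$ among distinct pairs. By (15),

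$$\beta_{\lambda'}(f_N(x),f_N(y))\ge\beta_\lambda(x,y)>\beta_{\lambda'}(x,y),$$

so $f_N(x)=f_N(y)$. By (16) again, the laws of $Y$ given $X=x$ and given $X=y$ share mass at least $1-\lambda$. The optimal guess of $X$ from $Y$ therefore has error probability $P_e\ge(1-\lambda)\min_xp_x$. The first bound follows from $H(X|Y)\ge-\log(1-P_e)\ge P_e$.

We next show that $f_N$ is constant in cases (a) and (b). In (a), all pairs are unitarily equivalent, so every pair is a maximizer.

In (b), the claim is immediate for $\lambda=0$. For $\lambda>0$, depolarization is invertible and preserves linear independence. Let $r$ be the rank of $N$ on the span of the inputs. Since $N$ merges two distinct states, $r<s$. Its image then contains at most $r$ targets. If $r\ge2$, the preimage of a line has dimension $s-r+1<s$, and so contains at most $s-r+1$ inputs. This would give $m\le r(s-r+1)\le(s+1)^2/4$, contrary to assumption. Hence $r=1$.

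When $f_N$ is constant, $Y$ is a function of the outcome $N$ alone. It is therefore the result of a measurement on $\rho_{X,\lambda}$. The Holevo (1973) bound gives $I(X{:}Y)\le\chi(\lambda)$, and (17) yields (6).

For the uniform orthonormal ensemble, measure the basis projectors one after another as in A.2.2. The output is a uniformly distributed basis state. By the chain rule, the cost is $\frac12S(\rho_{x,\lambda})=\frac12(\log d-\chi(\lambda))$, where $S$ is the von Neumann entropy. A depolarizing drift completes the stage. □

#### A.4.3 Proof of Theorem 6

Fix $x\ne y$ and an outcome $N$. Let $r$ be the larger of the two trace distances between the conditional outputs and their targets $\rho_{x,\lambda'}$ and $\rho_{y,\lambda'}$. Put $u=4dr$.

The targets dominate $\mathbb I/(4d)$. If $u<1$, each output therefore lies between $1-u$ and $1+u$ times its target in the operator order. Monotonicity of $\beta$ and (15) give

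$$\beta_{\lambda'}(x,y)\ge\Big(\frac{1-u}{1+u}\Big)^2\beta_\lambda(x,y)\ge\Big(\frac{1-u}{1+u}\Big)^2(1+z)^2\beta_{\lambda'}(x,y).$$

Since $\beta_{\lambda'}(x,y)>0$, we get $u\ge z/(2+z)\ge z/3$. This also holds if $u\ge1$. Thus every outcome has

$$r\ge r_0:=\frac{(\lambda'-\lambda)D_0}{12d^2}.$$

By (16), $\Pr[d_{\rm tr}(\widehat\rho,\rho_{X,\lambda'})\ge r_0]\ge\frac14\min_xp_x$.

On this event there are two possibilities. If the error is at least $D_0/8$, then by (2) the clipped loss is at least $\ell_0=\min\{2\log(1/\gamma),D_0^2/64\}$. Otherwise $\rho_{X,\lambda'}$ is the nearest target, because the targets are at least $D_0/4$ apart. The output is then at distance at least $r_0$ from the support of $\mu_{\lambda'}$. Markov's inequality gives

$$\frac14\min_xp_x\le\frac{L_\gamma}{\ell_0}+\frac{W(K\mu_\lambda,\mu_{\lambda'})}{r_0},$$

which proves (7).

As the mesh vanishes, $\max_t\Delta_t\to0$ by continuity of $\chi$. The lengths of the stages inside $[\frac14,\frac34]$ sum to $\frac12-o(1)$. Multiplying (7) by these lengths and summing proves the last claim. □

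## B SCOPE AND LIMITATIONS

Theorems 1–3 and 5 concern small steps along the generated trajectory. They do not limit models that make large jumps, which existing trained circuits are free to do. The accumulated loss differs from the forward-pair loss of Anonymous (2026). Theorem 6 uses the latter, and it bounds summed stage errors rather than endpoint error.

The exact costs are limits at a fixed ensemble, and we have not optimized the remainder in (4). We do not classify all mixed ensembles, nor determine the exact cost of every decomposable one. By Theorem 3(iii), the reachability obstruction weakens with dimension, whereas the entropy bound does not.
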